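# Identifiability of Hadamard-Sketched Tensors via Dimension Counting

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sketching makes it possible to factor a large tensor by factoring small ones, provided that the small tensors still have unique decompositions. The main theorem of Yang, Zamzam and Sidiropoulos asserts this for subsampled randomized Hadamard sketches under Kruskal's condition. We give a short, self-contained proof that uses no subspace embedding theorem, no matrix concentration inequality, and no quoted uniqueness theorem. The idea is that the smallest Kruskal rank need not survive sketching: ordinary rank and pairwise independence of the columns are enough. The proof yields the theorem for every fixed rank $F$, and yields it with a universal constant for generic factors. For arbitrary factors and a universal constant, the published statement is false. We prove that it becomes true when one mode has at least a constant times $\ln^2F$ rows, and that this order cannot be lowered.

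## 1 Introduction

The canonical polyadic decomposition (CPD) writes a tensor as a shortest sum of rank-one terms. Unlike a matrix factorization, it is often unique, so its factors can be interpreted. A tensor that is too large to factor directly can be compressed into several small ones, whose factors are computed separately and then merged. The merging step relies on each small tensor having a unique CPD.

PARACOMP [2] guarantees this for compression matrices with a continuous distribution, but such matrices are costly to apply. ParaSketch, due to Yang, Zamzam and Sidiropoulos [1], uses the much faster subsampled randomized Hadamard transform (SRHT). Its main theorem [1, Theorem 4] is based on three ingredients: the SRHT subspace embedding theorem, a lemma stating that the SRHT preserves Kruskal rank [1, Lemma 1], and Kruskal's uniqueness theorem [3].

This route has two drawbacks. First, the quoted theorems are substantial. Tropp's simplified proof of the embedding theorem [4] uses concentration for convex functions and the matrix Chernoff bound, and Kruskal's theorem continues to attract new proofs [5], [6], [7]. Second, the embedding theorem concerns one fixed subspace, whereas Kruskal rank $k$ concerns all $\binom Fk$ sets of $k$ columns. We show that, with universal constants, both the lemma and the theorem of [1] fail for this reason.

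The treatment given here has the following properties.

- *Simplicity*: The proof consists of one Gaussian integral, Markov's inequality, and dimension counts. All of it appears in Appendices A–D.
- *Strength*: With the row counts of [1], and even without their dependence on the tensor dimensions, the only likely obstruction to identifiability is a pair of dependent columns in one sketched factor. Order $\ln^2F$ rows in that mode remove the obstruction.
- *Sharpness*: With $o(\ln^2F)$ rows, the obstruction can occur with probability tending to one.

Several ideas come from earlier work. The uniqueness argument is that of Lovitz and Petrov [6]. Our Lemma 2 is their two-factor splitting theorem, with their ear-decomposition proof condensed, and Lemma 3 is a special case of their uniqueness criterion. The inequality in Lemma 3 was used by Guo et al. [8] to obtain uniqueness of a single factor. Lemma 1 follows the flatten-then-sample plan of [9], [4] and uses a standard Gaussian linearization (see, e.g., [10]), but it replaces matrix concentration by a coupon-collector count. The counterexample adapts the second-moment argument on subgroup indicators of Błasiok et al. [11]. Such indicators also give Johnson–Lindenstrauss lower bounds in the presence of random signs [12].

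**Notation.** All matrices are real. We write $r_A$ for the rank of $A$, $a_f$ for its $f$-th column, $\circ$ for the outer product, $\|\cdot\|$ for the Euclidean norm, and $u_+=\max(u,0)$.

## 2 Background

### 2.1 CPD and uniqueness

For $A\in\mathbb R^{I\times F}$, $B\in\mathbb R^{J\times F}$ and $C\in\mathbb R^{K\times F}$, let
$$[\![A,B,C]\!]=\sum_{f=1}^F a_f\circ b_f\circ c_f .$$

**Definition 1.** (Identifiability) The model $[\![A,B,C]\!]$ is identifiable if its $F$ terms are nonzero and every expression of the tensor as a sum of at most $F$ rank-one tensors consists of these same terms, in some order.

**Definition 2.** (Kruskal rank) We denote by $k_A$, or $k(A)$, the largest $k\le F$ for which every $k$ columns of $A$ are linearly independent.

Kruskal's condition is
$$k_A+k_B+k_C\ge 2F+2. \tag{1}$$
Since no Kruskal rank exceeds $F$, it forces all three to be at least 2.

### 2.2 Compression by the SRHT

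Let $n$ be a power of 2 and let $H$ be the $n\times n$ Walsh–Hadamard matrix. Its entries are $\pm1$ and $H^{\mathsf T}H=nI_n$. An SRHT with $L$ rows is $S=PHD$. Here $D$ is diagonal with independent uniform signs, and $P$ selects $L$ coordinates uniformly, independently of each other and of $D$. We omit the normalizing scalar, which affects no rank.

Applying SRHT matrices $S^a,S^b,S^c$ with $L,M,N$ rows to the three modes produces the *sketched model* $[\![S^aA,S^bB,S^cC]\!]$. For $\epsilon\in(0,1)$, put
$$\mu(k,n)=\epsilon^{-2}(\ln k)\big(\sqrt k+\sqrt{\ln n}\big)^2 .$$
We restate the main theorem of [1], writing $\kappa$ for the constant implicit in its $\Omega(\cdot)$ notation.

**Claim 1.** ([1, Theorem 4]) If (1) holds and
$$L\ge\kappa\,\mu(k_A,I),\qquad M\ge\kappa\,\mu(k_B,J),\qquad N\ge\kappa\,\mu(k_C,K), \tag{2}$$
then the sketched model is identifiable with high probability.

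## 3 Proposed approach: dimension counting

### 3.1 Identifiability of the sketched CPD

For $k\ge1$ and $\delta\in(0,1)$, define
$$\rho(k,\delta)=4\Big(k+2\ln\frac8\delta\Big)\ln\frac{2k}\delta .$$
For fixed $\delta$ and $k,F\ge2$, we have $\rho(k,\delta)=O(k\ln k)$ and $\rho(2,\delta/F^2)=O(\ln^2F)$.

**Theorem 1.** (main result) Assume (1), and label the modes so that $k_A\le k_B,k_C$. Let
$$L\ge\rho(k_A,\delta),\qquad M\ge\rho(2k_B,\delta),\qquad N\ge\rho(2k_C,\delta). \tag{3}$$

(i) Outside an event of probability at most $3\delta$, the sketched model is identifiable if and only if $k(S^aA)\ge2$.

(ii) The sketched model is identifiable with probability at least $1-4\delta$ if, in addition,
$$L\ge\min\{\rho(r_A,\delta),\ \rho(2,\delta/F^2)\}. \tag{4}$$

In terms of the row counts of [1], this reads as follows.

**Corollary 1.** Fix any success probability less than 1, and label the modes as above.

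(a) Claim 1 holds for all factor matrices, all dimensions and all $\epsilon$, with $\kappa=O(\ln^2F)$. In particular, it holds in full for every fixed rank.

(b) Claim 1 holds with a universal $\kappa$ whenever
$$\min\{r_A\ln r_A,\ \ln^2F\}\le\mu(k_A,I). \tag{5}$$

**Remark 1.** Condition (5) holds if $k_A=r_A$. This covers every factor of full column rank and, almost surely, every factor drawn from an absolutely continuous distribution. It also holds if $k_A\ln k_A\ge\ln^2F$, if $\ln I\ge2\ln^2F$, or if $\epsilon\le1/\ln F$. Section 3.2 shows that it cannot be dropped.

**Remark 2.** The proof does not require the three sketches to be independent of one another. Any of them may be replaced by an identity matrix, which covers the partial sketching considered in [1].

Theorem 1 rests on one probabilistic lemma and one uniqueness criterion. The first asks only for injectivity, since identifiability does not depend on lengths or angles.

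**Lemma 1.** An SRHT with at least $\rho(k,\delta)$ rows is injective on any fixed subspace of dimension at most $k$, with probability at least $1-\delta$.

The uniqueness criterion comes from a dimension inequality. Call a finite nonempty family of nonzero vectors *connected* if, whenever it is split into two nonempty parts, the spans of the parts share a nonzero vector.

**Lemma 2.** (Lovitz and Petrov [6]) If the rank-one matrices $x_iy_i^{\mathsf T}$ form a connected family, then
$$\dim\operatorname{span}\{x_i\}+\dim\operatorname{span}\{y_i\}\le\dim\operatorname{span}\{x_iy_i^{\mathsf T}\}+1 .$$

**Lemma 3.** If $k_A\ge2$ and $r_A+k_B+k_C\ge2F+2$, then $[\![A,B,C]\!]$ is identifiable.

The lemmas fit together because (1) forces the two larger Kruskal ranks to exceed $F/2$. In those two modes the sketch has enough rows to be injective on the whole column space. In the remaining mode, Lemma 3 asks only for ordinary rank and for independent pairs. The proofs are in Appendices A–D.

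### 3.2 Necessity of the additional rows

**Proposition 1.** Let $m\ge2$ be a power of 2, let $F=16^m$ and $I=J=K=F^2$, and let $2\le k\le F-2$. There are factors with $k_A=k$ and $k_B=k_C=F$ that have the following property. For every
$$L\le m^2=\tfrac1{16}(\log_2F)^2,$$
the matrix $S^aA$ has two equal nonzero columns with probability at least $1-2^{-m}$. In that event the sketched model is not identifiable, whatever $S^b$ and $S^c$ are.

The proof is in Appendix E. These factors satisfy (1). For fixed $k$, $\epsilon$ and $\kappa$, condition (2) asks for only $O(m)$ rows in the first mode, because $\ln I=8m\ln2$. Thus $L=m^2$ satisfies (2) for large $m$, while the probability of identifiability tends to zero.

Consequently no universal $\kappa$ makes Claim 1 true for all factors. The same example refutes the assertion $k(S^aA)=k_A$ of [1, Lemma 1] with a universal constant. It also shows that the term of order $\ln^2F$ in (4) cannot be replaced by one of smaller order.

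### 3.3 Comparison of the arguments

Table 1 lists what each argument needs. Its middle column follows the statements in the main text of [1].

TABLE 1: Ingredients of the two arguments

| | Route of [1] | This paper |
|---|---|---|
| Property of the SRHT | Near-isometry (quoted) | Injectivity (proved) |
| Tools behind it | Convex concentration and matrix Chernoff, as in [4] | A Gaussian integral and Markov's inequality |
| Needed in the weakest mode | Every set of $k_A$ columns stays independent | One such set, and all pairs, stay independent |
| Uniqueness | Kruskal's theorem (quoted) | A dimension count (proved) |

## 4 Conclusions

Identifiability of an SRHT-sketched CPD follows from injectivity on three fixed subspaces, together with pairwise independence of the columns of one sketched factor. This gives an elementary proof of the ParaSketch guarantee, with explicit row counts that do not depend on the tensor dimensions. It also gives the correction needed for the guarantee to hold uniformly in the rank: order $\ln^2F$ rows in the mode of smallest Kruskal rank.

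## Appendix A: Proof of Lemma 1

Since $\rho$ increases with $k$, we may assume that the subspace has dimension $k$. Let the columns of $U\in\mathbb R^{n\times k}$ be an orthonormal basis of it, and let $w_1,\dots,w_n\in\mathbb R^k$ be the rows of $HDU$. Then
$$\frac1n\sum_{i=1}^n w_iw_i^{\mathsf T}=I_k. \tag{6}$$
We must show that the $L$ sampled rows span $\mathbb R^k$. Put $t=2k+4\ln(8/\delta)$, so that $\rho(k,\delta)=2t\ln(2k/\delta)$.

*Long rows carry little weight.* Each $w_i$ is distributed as $U^{\mathsf T}\sigma$, where $\sigma$ is a uniform sign vector. Let $g$ be an independent standard Gaussian vector in $\mathbb R^k$. Averaging over $\sigma$ with $\cosh u\le e^{u^2/2}$ gives
$$\mathbb E\,e^{\|w_i\|^2/4}=\mathbb E\,e^{\langle Ug,\sigma\rangle/\sqrt2}\le\mathbb E\,e^{\|g\|^2/4}=2^{k/2}.$$
Let $\Delta=\frac1n\sum_i(\|w_i\|^2-t)_+$. Since $u_+\le2e^{u/4}$, we get $\mathbb E\Delta\le2\cdot2^{k/2}e^{-t/4}\le\delta/4$. By Markov's inequality, $\Delta\le1/2$ except with probability at most $\delta/2$. Fix any $D$ with $\Delta\le1/2$.

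*Each sample shrinks the kernel.* Let $d_\ell$ be the dimension of the orthogonal complement of the first $\ell$ sampled rows, and let $\Pi$ be the orthogonal projector onto it. Given these rows, the next sample lowers the dimension by one with probability $p$, the fraction of indices $i$ with $\Pi w_i\ne0$. For each such index, $\|\Pi w_i\|^2\le t+(\|w_i\|^2-t)_+$. Hence (6) gives
$$d_\ell=\frac1n\sum_i\|\Pi w_i\|^2\le tp+\frac12 .$$
Because $d_\ell$ is a nonnegative integer, $p\ge d_\ell/(2t)$. Therefore $\mathbb E\,d_{\ell+1}\le(1-\frac1{2t})\,\mathbb E\,d_\ell$, and
$$\Pr(d_L\ge1)\le\mathbb E\,d_L\le ke^{-L/(2t)}\le\delta/2 .$$
The two failure probabilities sum to at most $\delta$. ∎

## Appendix B: Proof of Lemma 2

Let $E$ be the index set. For $T\subseteq E$, let $X_T,Y_T,Z_T$ be the spans of the $x_i$, the $y_i$, and the $x_iy_i^{\mathsf T}$ with $i\in T$. Singletons satisfy
$$\dim X_T+\dim Y_T\le\dim Z_T+1. \tag{7}$$
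Take a largest $T$ satisfying (7), and suppose that $T\ne E$. By connectedness, there is a smallest $G\subseteq E\setminus T$ for which $Z_T$ contains a nonzero matrix of the form
$$W=\sum_{i\in G}\lambda_ix_iy_i^{\mathsf T}.$$
Let $\xi,\eta,\zeta$ be the increases in $\dim X_T,\dim Y_T,\dim Z_T$ when $G$ is added to $T$.

By minimality, every $\lambda_i$ is nonzero, the matrices indexed by $G$ are independent, and any $|G|-1$ of them span a space that meets $Z_T$ only in zero. Thus $\zeta\ge|G|-1$.

Let $Q$ be a projector with kernel $X_T$. Then
$$0=QW=[\lambda_iQx_i]_{i\in G}\,[y_i]_{i\in G}^{\mathsf T},$$
so the ranks of the two matrices on the right sum to at most $|G|$. The first has rank $\xi$. The second has rank $\dim Y_G\ge\eta+1$, because a nonzero row of $W$ lies in $Y_G\cap Y_T$.

It follows that $\xi+\eta\le|G|-1\le\zeta$. So $T\cup G$ satisfies (7), a contradiction. ∎

## Appendix C: Proof of Lemma 3

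The hypothesis gives $k_B,k_C\ge2$, so all $F$ terms are nonzero.

*A lower bound.* Take any $s\ge2$ of the terms, and let $\alpha,\beta,\gamma$ be the dimensions spanned by their vectors in the three modes. We claim that
$$\alpha+\beta+\gamma\ge2s+2. \tag{8}$$
If $s\le\min(k_B,k_C)$, then $\beta=\gamma=s$ and $\alpha\ge2$. Otherwise, say $s>k_B$, so that $\beta\ge k_B$. Deleting $F-s$ columns lowers a rank by at most $F-s$. Hence $\alpha+\beta+\gamma\ge r_A+k_B+k_C-2(F-s)\ge2s+2$.

*An upper bound.* Suppose that $\nu$ rank-one tensors $u_i\circ v_i\circ w_i$ sum to zero, and that no nonempty proper subfamily does. Split them into two nonempty parts. The sum of one part is nonzero and lies in the spans of both parts, so the family is connected. A nonzero first-mode slice of that sum shows that the matrices $v_iw_i^{\mathsf T}$ are connected too.

Apply Lemma 2 to the matrices $v_iw_i^{\mathsf T}$, and then to the unfolded tensors $u_i\operatorname{vec}(v_iw_i^{\mathsf T})^{\mathsf T}$. The latter span at most $\nu-1$ dimensions, so
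$$\dim\operatorname{span}\{u_i\}+\dim\operatorname{span}\{v_i\}+\dim\operatorname{span}\{w_i\}\le\nu+1. \tag{9}$$

*Matching the terms.* Consider a second decomposition with at most $F$ rank-one terms. The original terms and the negatives of the new terms sum to zero. Partition them into minimal nonempty zero-sum groups.

Let a group contain $s$ original terms and $s'$ new ones. If $s\ge2$, then (8) and (9) give $2s+2\le s+s'+1$, so $s'>s$. If $s\le1$, then $s+s'\ge2$ gives $s'>s$ unless $s=s'=1$. In total there are no more new terms than original ones, so every group has $s=s'=1$. The two decompositions therefore have the same terms. ∎

## Appendix D: Proofs of Theorem 1 and Corollary 1

By (1), $2k_B\ge k_A+k_B\ge2F+2-k_C>F$, and likewise $2k_C>F$. So the column spaces of $B$ and $C$ have dimensions at most $2k_B$ and $2k_C$.

Apply Lemma 1 to these two spaces and to the span of the first $k_A$ columns of $A$. By (3), with probability at least $1-3\delta$,
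$$\operatorname{rank}(S^aA)\ge k_A,\qquad k(S^bB)=k_B,\qquad k(S^cC)=k_C .$$
On this event, Lemma 3 shows that the sketched model is identifiable if $k(S^aA)\ge2$.

Conversely, a model whose first factor has Kruskal rank less than 2 is never identifiable. Either one of its terms vanishes, or two nonzero terms share a first-mode vector $a$ after rescaling. In the second case,
$$a\circ b\circ c+a\circ b'\circ c'=a\circ(b+\tau b')\circ c+a\circ b'\circ(c'-\tau c) \tag{10}$$
gives infinitely many decompositions as $\tau$ varies. This proves (i).

For (ii), it remains to show that $k(S^aA)\ge2$ with probability at least $1-\delta$. If $L\ge\rho(r_A,\delta)$, apply Lemma 1 to the column space of $A$. If $L\ge\rho(2,\delta/F^2)$, apply it to each of the fewer than $F^2$ planes spanned by two columns of $A$, and take a union bound. ∎

For Corollary 1, choose $\delta$ so that $1-4\delta$ is the required probability. There is a constant $\kappa_0$, depending only on $\delta$, such that for all $k,F\ge2$,
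$$\rho(k,\delta)\le\rho(2k,\delta)\le\kappa_0\,k\ln k,\qquad \rho(2,\delta/F^2)\le\kappa_0\ln^2F .$$
Also $\mu(k,n)\ge k\ln k\ge1$. Hence (2) with $\kappa=\kappa_0\max(1,\ln^2F)$ implies (3) and (4), which proves (a). Under (5), the choice $\kappa=\kappa_0$ already implies both, which proves (b). ∎

## Appendix E: Proof of Proposition 1

Index the coordinates of $\mathbb R^I$ by the group $\Gamma=\mathbb F_2^{8m}$. The rows of $H$ are the characters of $\Gamma$, each occurring once. The sign convention of [1] differs from the usual one only in the order of the rows.

*The factors.* Let $r$ be the largest integer with $m^r\le I$. Then $\Gamma$ contains a copy of the additive group of $\mathbb F_m^r$, which has at least $m^{r-1}>I/m^2\ge F$ lines through the origin. Put $q=F-2$ and choose distinct lines $V_0,\dots,V_q$. They are subgroups of order $m$, and any two meet only in $0$.

Let $e$ be the coordinate vector of a nonzero point of $V_0$. Take the $F$ columns of $A$ to be
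$$a_0=e,\qquad a_j=e+\mathbf 1_{V_j}\quad(1\le j\le q),\qquad a_{q+1}=a_1+\dots+a_k .$$
Each of $e,\mathbf 1_{V_1},\dots,\mathbf 1_{V_q}$ is nonzero at a coordinate where the others vanish, so $a_0,\dots,a_q$ are independent. Up to scaling, the columns of $A$ therefore satisfy exactly one linear relation, and it involves $k+1$ of them. Hence $k_A=k$. Let $B$ and $C$ both consist of the first $F$ columns of the identity matrix.

*The collision.* For $1\le j\le q$, let $\mathcal E_j$ be the event that the diagonal of $D$ is constant on $V_j$ and that none of the $L$ sampled characters is trivial on $V_j$. A nontrivial character of $V_j$ sums to zero. So on $\mathcal E_j$ we have $S^a\mathbf 1_{V_j}=0$, and thus $S^aa_j=S^aa_0\ne0$.

A uniform character is trivial on a subgroup $V$ with probability $1/|V|$. Since $L\le m^2$ and $(1-1/m)^m\ge1/4$,
$$p:=\Pr(\mathcal E_j)=2^{1-m}(1-1/m)^L\ge2\cdot8^{-m}.$$

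The events $\mathcal E_j$ are pairwise independent. Indeed, for $i\ne j$, the signs are constant on both $V_i$ and $V_j$ exactly when they are constant on their union, which has $2m-1$ points. This has probability $(2^{1-m})^2$. Similarly, a character is trivial on both exactly when it is trivial on $V_i+V_j$, which has probability $(1/m)^2$. The signs and the $L$ characters are mutually independent.

By Chebyshev's inequality and $q\ge16^m/2$, the probability that no $\mathcal E_j$ occurs is at most $1/(qp)\le2^{-m}$. When one does occur, $k(S^aA)<2$, and the argument at (10) shows that the sketched model is not identifiable. ∎
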